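# A SHORT PROOF OF CENG'S CONVERGENCE THEOREM FOR A SPLIT INCLUSION PROBLEM AND A FIXED-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ceng's strong convergence theorem for a composite viscosity algorithm in Hilbert spaces. The algorithm finds a solution of a split variational inclusion that is also a common fixed point of a sequence of pseudocontractions, assuming that such a point exists. One inequality shows that every sufficiently late step either contracts the distance to the limit or ends in a prescribed ball around it. No preliminary boundedness proof, asymptotic regularity estimate or lemma on real sequences is needed. The proof covers Ceng's theorem in full. Of the pseudocontractions it requires only that they be continuous and converge pointwise to a continuous mapping whose fixed points are exactly their common fixed points.

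**Keywords.** Split variational inclusion; Pseudocontraction; Viscosity method; Resolvent; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25.

## 1. INTRODUCTION-PRELIMINARIES

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $\rightharpoonup$ denotes weak convergence. We fix a bounded linear operator $A:H_1\to H_2$ with adjoint $A^*$ and write $L=\|A\|^2$ for the spectral radius of $A^*A$. The split feasibility problem of Censor and Elfving [6] asks for a point of one closed convex set whose image under $A$ lies in another. Byrne's CQ algorithm [3] is the standard method for it. Replacing the two sets by zero sets of monotone mappings leads to the problem considered here.

A mapping $M:H\to2^H$ with graph $\mathrm{Gph}(M)$ is *monotone* if $\langle p'-w',p-w\rangle\ge0$ whenever $p'\in Mp$ and $w'\in Mw$. It is *maximal monotone* if it has no proper monotone extension, that is, if

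$$w'\in Mw\iff\langle p'-w',p-w\rangle\ge0\quad\text{for all }(p,p')\in\mathrm{Gph}(M).\tag{1.1}$$

In that case Minty's theorem [10] says that, for each $s>0$, the *resolvent* $J_s^M=(I+sM)^{-1}$ is single-valued and defined on all of $H$.

For maximal monotone mappings $B_1$ on $H_1$ and $B_2$ on $H_2$, the *split variational inclusion problem* is to find a point of

$$\mathrm{Sol}(B_1,B_2)=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.$$

Byrne, Censor, Gibali and Reich [4] approached it by iterating

$$G=J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big),\qquad\lambda,\gamma>0.\tag{1.2}$$

Kazmi and Rizvi [7] added a viscosity step in order to reach a solution that is also fixed by a given nonexpansive mapping.

A mapping $T:H\to H$ is *pseudocontractive* if $I-T$ is monotone, and *nonexpansive* if it is $1$-Lipschitzian. Its set of fixed points is $\mathrm{Fix}(T)$. A mapping $F:H\to H$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

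In 2019, Ceng [5, Theorem 2.1] proved strong convergence of the implicit scheme (2.1) below, in which the nonexpansive mapping is replaced by a uniformly Lipschitzian sequence of pseudocontractions $S_n$. His proof first bounds the iterates and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [12]. It then treats several residuals one after another, passes to the auxiliary mapping $(2I-S)^{-1}$, where $S=\lim_nS_n$, and finishes with the demiclosedness principle and a lemma on recursive inequalities.

For schemes of this kind, the shortest established route known to us goes through strongly quasinonexpansive sequences; see Aoyama and Kohsaka [1] and Khatibzadeh and Mohebbi [8]. It avoids Suzuki's lemma. It still begins with a boundedness proof, and it ends with the two-case argument of Maingé [9] and the lemma of Xu [14], or with the lemma of Saejung and Yotkaew [11] that combines them.

The proof below needs neither of these stages. We examine only the steps that fail to contract the distance to the limit. At those steps a single inequality bounds the iterates, forces all residuals to zero, and rules out staying away from the limit.

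Besides Minty's theorem, we use Banach's contraction principle, weak sequential compactness of closed balls, and two properties of the metric projection $P_C$ onto a nonempty closed convex set $C$: it is nonexpansive, and $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,p-z\rangle\le0$ for all $p\in C$. We also record two classical facts with their proofs.

**Lemma 1.1.** *If $T:H\to H$ is continuous and pseudocontractive, then $M=I-T$ is maximal monotone.*

*Proof.* Suppose that $\langle Mp-w',p-w\rangle\ge0$ for all $p\in H$. Take $p=w+t(w'-Mw)$, divide by $t>0$ and let $t\to0$. This gives $-\|w'-Mw\|^2\ge0$, so $w'=Mw$. □

**Lemma 1.2.** *Let $M$ be maximal monotone, $s>0$, $y=J_s^Mx$ and $0\in Mz$. Then*

$$\langle x-y,y-z\rangle\ge0\qquad\text{and}\qquad\|y-z\|^2\le\|x-z\|^2-\|x-y\|^2.$$

*Proof.* Since $(x-y)/s\in My$, monotonicity gives the first inequality. Expanding $\|(x-y)+(y-z)\|^2$ gives the second. □

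## 2. MAIN RESULTS

The following statement contains Ceng's theorem. Remark 2.1 lists the hypotheses of [5] that have been dropped.

**Theorem 2.1.** *Let $B_1:H_1\to2^{H_1}$ and $B_2:H_2\to2^{H_2}$ be maximal monotone, and define $G$ by (1.2), with $\lambda,\gamma>0$ and $\gamma L<2$. Let $f:H_1\to H_1$ be nonexpansive, let $F:H_1\to H_1$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, and let*

$$0<\mu<\frac{2\eta}{\kappa^2},\qquad0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\le1.$$

*Let $S_n:H_1\to H_1$ be continuous pseudocontractions that converge pointwise to a continuous mapping $S$. Assume that $\mathrm{Fix}(S)=\bigcap_{n\ge1}\mathrm{Fix}(S_n)$ and that $\Omega:=\mathrm{Fix}(S)\cap\mathrm{Sol}(B_1,B_2)$ is nonempty. Let $\alpha_n,\gamma_n\in(0,1)$ and $\beta_n\in[0,1)$ satisfy*

1. *$\alpha_n+\beta_n\le1$ for all $n$, and $\limsup_n\beta_n<1$;*
2. *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
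3. *$\limsup_n\gamma_n<1$.*

*Then, for each $x_1\in H_1$, the scheme*

$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)S_nu_n,\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_n\mu F]Gu_n,\end{cases}\qquad n\ge1,\tag{2.1}$$

*is well defined, and $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $z\in\Omega$ such that*

$$\langle(\mu F-\delta f)z,z-p\rangle\le0\quad\text{for all }p\in\Omega.\tag{2.2}$$

*Proof.* **We first check that $u_n$ and $z$ exist and are unique.** The pointwise limit $S$ is pseudocontractive, so $I-S_n$ and $I-S$ are maximal monotone by Lemma 1.1. With $s_n=(1-\gamma_n)/\gamma_n$, the first line of (2.1) reads $x_n-u_n=s_n(I-S_n)u_n$. Its unique solution is $u_n=J_{s_n}^{I-S_n}x_n$.

By (1.1), a point $w$ belongs to $\Omega$ if and only if

$$\langle h-Sh,h-w\rangle\ge0,\qquad\langle p',p-w\rangle\ge0,\qquad\langle q',q-Aw\rangle\ge0\tag{2.3}$$

for all $h\in H_1$, $(p,p')\in\mathrm{Gph}(B_1)$ and $(q,q')\in\mathrm{Gph}(B_2)$. In particular, $\Omega$ is closed and convex. Put $U=I-\mu F$ and $\sigma=\tau-\delta\in(0,1)$. Expanding the square gives

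$$\|Ux-Uy\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2,$$

so $P_\Omega(U+\delta f)$ is a $(1-\sigma)$-contraction. Its fixed points are exactly the solutions of (2.2) in $\Omega$, so there is exactly one solution $z$. Write

$$g=\delta f(z)-\mu Fz,\qquad d_n=\|x_n-z\|.$$

**Next we estimate one step of the scheme.** Set

$$e_n=Au_n-J_\lambda^{B_2}Au_n,\qquad v_n=u_n-\gamma A^*e_n,\qquad y_n=J_\lambda^{B_1}v_n=Gu_n.$$

Lemma 1.2 for $B_2$ gives $\langle e_n,Au_n-e_n-Az\rangle\ge0$, that is, $\langle A^*e_n,u_n-z\rangle\ge\|e_n\|^2$. Together with $\|A^*e_n\|^2\le L\|e_n\|^2$, this yields the middle line below. The other two lines are Lemma 1.2 for $I-S_n$ and for $B_1$:

$$\begin{aligned}\|u_n-z\|^2&\le d_n^2-\|x_n-u_n\|^2,\\ \|v_n-z\|^2&\le\|u_n-z\|^2-\gamma(2-\gamma L)\|e_n\|^2,\\ \|y_n-z\|^2&\le\|v_n-z\|^2-\|v_n-y_n\|^2.\end{aligned}$$

Adding them, we get $\|y_n-z\|^2\le d_n^2-r_n$, where

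$$r_n:=\|x_n-u_n\|^2+\gamma(2-\gamma L)\|e_n\|^2+\|v_n-y_n\|^2.$$

The second line of (2.1) can be written as

$$x_{n+1}-z-\alpha_ng=\beta_n(x_n-z)+\alpha_n\delta\big(f(x_n)-f(z)\big)+(1-\alpha_n-\beta_n)(y_n-z)+\alpha_n(Uy_n-Uz).$$

The right side has norm at most $a_nd_n+b_n\|y_n-z\|$, where $a_n=\beta_n+\alpha_n\delta$ and $b_n=1-\beta_n-\alpha_n\tau$ are nonnegative with sum $1-\sigma\alpha_n$. Taking the inner product with $2(x_{n+1}-z)$ and using $2st\le s^2+t^2$, we find

$$2d_{n+1}^2-2\alpha_n\langle g,x_{n+1}-z\rangle\le a_n(d_n^2+d_{n+1}^2)+b_n(d_n^2-r_n+d_{n+1}^2).$$

Equivalently,

$$\big[d_{n+1}^2-(1-\sigma\alpha_n)d_n^2\big]+\sigma\alpha_nd_{n+1}^2+b_nr_n\le2\alpha_n\langle g,x_{n+1}-z\rangle.\tag{2.4}$$

**We now claim that for each $\varepsilon>0$ there is an $N$ such that**

$$d_{n+1}^2\le\max\{\varepsilon,\ (1-\sigma\alpha_n)d_n^2\}\quad\text{for all }n\ge N.\tag{2.5}$$

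Suppose instead that this inequality fails for all $n$ in an infinite set $\mathcal N$. Until the claim is proved, $n$ ranges over $\mathcal N$ only. The bracket in (2.4) is then positive, so

$$\sigma d_{n+1}^2+\frac{b_nr_n}{\alpha_n}\le2\langle g,x_{n+1}-z\rangle\le2\|g\|d_{n+1}.\tag{2.6}$$

Hence $d_{n+1}\le2\|g\|/\sigma$ and $b_nr_n\le4\alpha_n\|g\|^2/\sigma$. Since $\alpha_n\to0$ and $\liminf b_n>0$, it follows that $r_n\to0$. Also $(1-\sigma)d_n^2\le d_{n+1}^2$, so $x_n$ is bounded along $\mathcal N$. After passing to an infinite subset of $\mathcal N$, we may assume that $x_n\rightharpoonup w$.

As $r_n\to0$, the vectors $x_n-u_n$, $e_n$ and $v_n-y_n$ tend to $0$. So do $y_n-x_n$ and, because $f$ and $F$ are Lipschitzian,

$$x_{n+1}-x_n=(1-\beta_n)(y_n-x_n)+\alpha_n\big(\delta f(x_n)-\mu Fy_n\big).$$

Thus $u_n$, $y_n$ and $x_{n+1}$ all converge weakly to $w$. For $h$, $(p,p')$ and $(q,q')$ as in (2.3), monotonicity of $I-S_n$, $B_1$ and $B_2$ gives

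$$\begin{aligned}\big\langle h-S_nh-(x_n-u_n)/s_n,\ h-u_n\big\rangle&\ge0,\\ \big\langle p'-(v_n-y_n)/\lambda,\ p-y_n\big\rangle&\ge0,\\ \big\langle q'-e_n/\lambda,\ q-Au_n+e_n\big\rangle&\ge0.\end{aligned}$$

By condition 3, $1/s_n$ is bounded. In each inner product, therefore, the first factor converges strongly and the second weakly, and in the limit we obtain (2.3). So $w\in\Omega$. Since $d_{n+1}^2>\varepsilon$, (2.6) and (2.2) now give

$$\sigma\varepsilon\le2\langle g,w-z\rangle\le0.$$

This contradiction proves (2.5).

**Finally,** induction on (2.5) yields

$$d_{n+1}^2\le\max\Big\{\varepsilon,\ d_N^2\prod_{k=N}^n(1-\sigma\alpha_k)\Big\}\quad\text{for all }n\ge N.$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $x_n\to z$. Since $\|u_n-z\|\le d_n$, also $u_n\to z$. □

**Remark 2.1.** Theorem 2.1 of [5] has the same scheme and the same conclusion. Its hypotheses are those above together with the following:

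- $\gamma<1/L$;
- the $S_n$ have a common Lipschitz constant $\ell$;
- $\sum_n\sup_{x\in K}\|S_{n+1}x-S_nx\|<\infty$ for every bounded $K\subset H_1$;
- $\inf_n\beta_n>0$, $\liminf_n\gamma_n>0$ and $\gamma_{n+1}-\gamma_n\to0$.

Continuity of $S$ is not listed in [5], but it is automatic there, since a pointwise limit of $\ell$-Lipschitzian mappings is $\ell$-Lipschitzian. Ceng's theorem is thus a special case of Theorem 2.1. The weaker hypotheses are a by-product of the proof, and we do not claim that they are beyond the methods of [1, 8, 11].

**Remark 2.2.** Several ingredients come from earlier work.

- The Lipschitz bound for $I-\mu F$ is Yamada's [15]. The estimate for the split step is of the kind used in [4, 5, 7], and the estimate for $u_n$ appears in [5]. Passing to the limit in monotonicity inequalities is Minty's device [10].
- Examining only the indices at which the distance fails to decrease is Maingé's idea [9]; see also [11]. A recent scalar lemma of Barros, Behling, Guigues and Santos [2, Lemma 3.1] likewise examines the steps that cross a fixed level.
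- Dividing the residual by $\alpha_n$ is also known. We recall it from work on split problems such as Wang and Xu [13], where it is combined with Xu's lemma. Our closing induction is a simpler form of the one behind that lemma [14].

The simplification here comes from keeping both $\sigma\alpha_nd_{n+1}^2$ and $b_nr_n$ in (2.4), and from testing each step against the maximum in (2.5). Inequality (2.6) then supplies boundedness, vanishing residuals and the contradiction at once, at the only indices where they are needed.

## REFERENCES

[1] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), Article ID 17.

[2] P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

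[4] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759-775.

[5] L.C. Ceng, Approximation of common solutions of a split inclusion problem and a fixed-point problem, J. Appl. Numer. Optim. 1 (2019), 1-12.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[7] K.R. Kazmi, S.H. Rizvi, An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping, Optim. Lett. 8 (2014), 1113-1124.

[8] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979 (2016).

[9] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899-912.

[10] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

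[11] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

[12] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, J. Math. Anal. Appl. 305 (2005), 227-239.

[13] F. Wang, H.K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theor. Meth. Appl. 11 (2018), 770-781.

[14] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[15] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473-504.
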